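# A Poincaré–Bendixson Theorem for Lipschitz Quasimonotone Variational Inequalities in Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extragradient methods for variational inequalities over the fixed point set of a nonexpansive mapping have been analysed under hypotheses on the iterates that exclude cycling. We determine what the cycling can be. Let the mapping of the inequality be Lipschitz continuous on $\mathbb R^m$, and consider a bounded trajectory of the associated projected dynamical system whose limit set contains no solution. If the mapping is quasimonotone near each point of the limit set, then this set is a torus, and the trajectory is asymptotically quasi-periodic after a change of time. The limit motion is a rigid rotation or an orthogonal trajectory of a periodic family of affine subspaces. If the mapping is quasimonotone on the whole feasible set, the circumcenter of the torus solves the inequality. In the plane the limit cycles are then curves of constant width, and every smooth such curve occurs. For these problems we also obtain a method that does not project onto the feasible set and whose outputs cluster only at solutions, provided the generated points are bounded. No Minty solution is assumed to exist.

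Keywords: Variational inequality, quasimonotonicity, limit set, constant width, extragradient algorithm.

## 1. Introduction

Let $T:\mathbb R^m\to\mathbb R^m$ be nonexpansive with $C:=\mathrm{Fix}(T)\ne\emptyset$, and let $A:\mathbb R^m\to\mathbb R^m$ be Lipschitz continuous. We consider the problem:

$$\text{Find } x^*\in C \text{ such that } \langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C. \tag{1}$$

Such problems arise in power control, where $T$ is cheap to evaluate and the projection onto $C$ is not [2, 3]. Dinh and Linh [1] studied the iteration

$$y^{k+1}=x^k-\lambda_kAx^k,\quad z^{k+1}=x^k-\lambda_kAy^{k+1},\quad x^{k+1}=\tfrac12\big(z^{k+1}+Tz^{k+1}\big). \tag{2}$$

For pseudomonotone $A$ and $\lambda_k\to0$, they proved that all cluster points solve (1) if the iterates are bounded and $\|x^{k+1}-x^k\|=o(\lambda_k)$. A similar condition appears in [2]. It cannot be checked in advance, and it can fail. When $\sum\lambda_k=\infty$, bounded iterates follow the projected dynamical system

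$$\dot x\in-Ax-N_C(x), \tag{3}$$

where $N_C$ is the normal cone, and the condition says that this motion dies out. It is natural to ask what happens otherwise, and whether a solution can still be recovered.

The long-run motion is understood in three situations.

- For monotone $A$, system (3) generates a contraction semigroup, which acts isometrically on its limit sets [4]. For convex-concave problems, the limit motions solve linear equations [5]. These results depend on the nonexpansiveness of the flow.
- For $C=\mathbb R^m$ and smooth $A$, Borg [6] and Hartman and Olech [7] assumed that $\langle A'(x)h,h\rangle>0$ for all nonzero $h$ orthogonal to $Ax$. A compact limit set without equilibria is then a periodic orbit. Strict inequality is essential for this conclusion.
- If this quadratic form vanishes on an open set, the orbits form a Riemannian foliation. In Euclidean space such foliations are flat or homogeneous [8], as in the Herglotz–Noether theorem on rigid motion. On closed manifolds their leaf closures are tori [9].

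For quasimonotone $A$, the convergence theorems known to us, such as [10, 11], assume a Minty solution, that is, a point $z\in C$ with $\langle Ax,x-z\rangle\ge0$ for all $x\in C$. Such a point need not exist [12].

We prove the following results for Lipschitz $A$ and an arbitrary closed convex feasible set.

1. A limit set of a bounded trajectory that contains no solution, and near which $A$ is quasimonotone, is a torus of one of two explicit types (Theorem 3.2). The hypothesis is local, and it covers the semidefinite case of Borg's criterion.
2. If $A$ is quasimonotone on $C$, each point of this torus is an endpoint of a diameter, and its circumcenter solves (1). For $m\le3$ the torus is a periodic orbit, and for $m=2$ it is a curve of constant width (Theorem 3.4).
3. If $A$ is quasimonotone on $\mathbb R^m$, then for every bounded run of (2) with vanishing nonsummable steps, the circumcenter of the cluster set solves (1) (Theorem 3.6). A restarted version needs quasimonotonicity only on $C$, and its outputs cluster only at solutions when it stays bounded (Theorem 3.7).

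Comparing neighbouring trajectories on moving normal hyperplanes is Borg's idea, and the two types parallel the dichotomy in [8]. The use of asymptotic centers goes back to Edelstein [13]. Our main step derives exact rigid motion of the recurrent points from a one-sided local inequality, without smoothness and in the presence of constraints.

Section 2 collects definitions and a local lemma. Section 3 contains the theorems and the algorithm, and Section 4 shows that the motions described do occur.

## 2. Preliminaries

Let $A$ be $L$-Lipschitz. We write $d(x,K)$ for the distance from $x$ to a set $K$, and

$$h_x(y):=\langle Ax,y-x\rangle,\qquad H_x:=\{y:h_x(y)=0\}.$$

The mapping $A$ is called:

1. *quasimonotone* on $D$ if $h_x(y)>0$ implies $h_y(x)\le0$ for $x,y\in D$;
2. *pseudomonotone* on $D$ if $h_x(y)\ge0$ implies $h_y(x)\le0$ for $x,y\in D$;
3. *quasimonotone near* $K\subset C$ if each point of $K$ is the center of an open ball $B$ such that $A$ is quasimonotone on $C\cap B$.

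A *trajectory* of (3) is a locally Lipschitz curve in $C$ such that, for almost every $t$,

$$\langle\dot x(t),x(t)-y\rangle\le h_{x(t)}(y)\quad\forall y\in C. \tag{4}$$

Each $x\in C$ starts a unique trajectory $\varphi_tx$, $t\ge0$, which is continuous in $(t,x)$ [14]. The constant trajectories are the solutions of (1). Testing (4) with $y=x(t\pm\tau)$ and using the Cauchy–Schwarz inequality, we get

$$\langle Ax,\dot x\rangle=-\|\dot x\|^2,\qquad \mathrm{res}(x):=\sup_{y\in C\setminus\{x\}}\frac{-h_x(y)}{\|y-x\|}\le\|\dot x\|\le\|Ax\|. \tag{5}$$

The function res is lower semicontinuous, and it is positive exactly at the non-solutions.

A trajectory defined on $\mathbb R$ is *complete*. The *limit set* of a trajectory is its set of cluster points as $t\to\infty$. A *minimal set* is a minimal nonempty compact forward invariant set. We use the following standard facts. The cluster set of a bounded half-trajectory, in either time direction, is forward invariant and contains a minimal set. Each point of a minimal set lies on a complete trajectory in that set. Both halves of this trajectory are dense in the set, and its return times to any neighbourhood of the point have bounded gaps.

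The *circumcenter* of a compact set $K\neq\emptyset$ is the unique minimizer of $\rho_K(y):=\max_{x\in K}\|y-x\|$. It lies in the convex hull of $K$ and depends continuously on $K$ in the Hausdorff metric.

**Lemma 2.1.** *Let $K\subset C$ be a nonempty compact set without solutions, near which $A$ is quasimonotone. Put $K_a:=\{x\in C:d(x,K)\le a\}$. There are $\nu,M,\delta>0$ with $L\delta\le\nu/2$ such that:*

(i) *$\mathrm{res}(x)>\nu$ and $\|Ax\|\le M$ on $K_{5\delta}$;*

(ii) *for $x,y\in K_{5\delta}$ with $\|x-y\|\le\delta$, $h_x(y)\ge0$ implies $h_y(x)\le0$, and $h_x(y)>0$ implies $h_y(x)<0$;*

(iii) *if $K'\subset K_{3\delta}$ is compact and forward invariant, then $d(\cdot,K')$ does not increase along a trajectory once it is less than $\delta$;*

(iv) *every trajectory on $(-\infty,0]$ with values in $K_{3\delta}$ lies in a minimal set.*

*Proof.* By compactness, we can choose the constants so that (i) holds and the quasimonotone implication holds for pairs in $K_{6\delta}$ at distance at most $2\delta$.

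For (ii), let $h_x(y)\ge0$. Choose a unit feasible direction $e$ at $x$ with $\langle Ax,e\rangle<-\nu$. For $x'=x+\varepsilon e$ and small $\varepsilon>0$,

$$h_{x'}(y)\ge h_x(y)+\varepsilon\nu-L\varepsilon(\delta+\varepsilon)>0.$$

Hence $h_y(x')\le0$, and we let $\varepsilon\to0$. The second implication is the contrapositive with $x$ and $y$ exchanged.

For (iii), let $x\in K'$ be nearest to $y=y(s)$. If $h_x(y)<0$, then by (4) the trajectory from $x$ comes closer to $y$, which is impossible. Thus $h_y(x)\le0$ by (ii). For almost every $s$, the derivative of $\frac12d(y(s),K')^2$ equals $\langle\dot y,y-x\rangle\le h_y(x)\le0$.

For (iv), apply (iii) to a minimal subset of the cluster set at $-\infty$. ∎

## 3. Main Results

**Assumption 3.1.**

(A1) The mapping $A$ is $L$-Lipschitz continuous on $\mathbb R^m$.

(A2) The mapping $T$ is nonexpansive and $C=\mathrm{Fix}(T)\ne\emptyset$.

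Every nonempty closed convex set is allowed, since one may take $T=P_C$.

### 3.1. Structure of the limit sets

**Theorem 3.2.** *Let Assumption 3.1 hold, and let $\Omega$ be the limit set of a bounded trajectory $\bar x$. Suppose that $\Omega$ contains no solution and that $A$ is quasimonotone near $\Omega$. Then $\Omega$ is minimal, and some homeomorphism from a torus onto $\Omega$ takes the orbits of a linear flow to trajectories. After an increasing change of time, every complete trajectory in $\Omega$ has one of the following forms:*

(a) *$\mu(t)=z+e^{tS}w$, where $S$ is skew-symmetric;*

(b) *$\mu(t)=\gamma(t)+Q(t)w$, where $w\in\mathbb R^n$, $0\le n<m$, the curve $\gamma$ and the $m\times n$ matrix $Q$ are Lipschitz in $t$, and for some orthogonal matrix $R$,*

$$\gamma(t+1)=\gamma(t),\quad Q(t+1)=Q(t)R,\quad Q^\top Q=I,\quad Q^\top\dot\gamma=0,\quad Q^\top\dot Q=0\ \text{ a.e.}$$

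*Moreover, $\bar x(\theta(t))-\mu(t)\to0$ as $t\to\infty$, for one of these curves $\mu$ and a continuous increasing function $\theta\to\infty$.*

In (b), the curve $\mu$ crosses the periodic family of affine subspaces $\gamma(t)+Q(t)\mathbb R^n$ orthogonally.

*Proof.* Apply Lemma 2.1 with $K=\Omega$. By (iii), $\bar x$ converges to any minimal subset of $\Omega$, so $\Omega$ is minimal. Let $\mathcal R$ be the union of the complete trajectories contained in $\Omega_{3\delta}$. It is compact, it contains $\Omega$, and by (iv) it is a union of minimal sets. The set $\mathcal R_0:=\{x\in\mathcal R:d(x,\Omega)<\delta\}$ is also a union of minimal sets, by (iii).

As long as the two points lie in $\Omega_{5\delta}$ at distance at most $\delta$, (5) and $L\delta\le\nu/2$ give

$$-2M^2\le\frac{d}{ds}h_x(y(s))\le-\frac{\nu^2}2,\qquad \frac{\nu^2}2\le\frac d{dt}h_{x(t)}(y)\le2M^2. \tag{6}$$

Consequently, if $|h_x(y(s))|$ is small compared with $\delta-\|y(s)-x\|$, the trajectory $y$ meets $H_x$ at a locally unique time $s+O(|h_x(y(s))|)$. This time is continuous in $(s,x)$. We call the operation *sliding* $y(s)$ onto $H_x$.

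A *coupling* of a trajectory $y$ to a trajectory $x$ is a continuous function $\sigma$ such that $y(\sigma(t))\in H_{x(t)}$ and the *gap* $\|y(\sigma(t))-x(t)\|$ is less than $\delta$. We divide the proof into seven claims.

**Claim 1:** *Let one of the trajectories $x,y$ stay in $\Omega_{3\delta}$. If $y(0)\in H_{x(0)}$ and $\|y(0)-x(0)\|<\delta$, there is a unique coupling on $[0,\infty)$ with $\sigma(0)=0$. Its gap is nonincreasing, and it depends continuously on $y(0)$.*

By (6), the zero set of $(t,s)\mapsto h_{x(t)}(y(s))$ is locally the graph of an increasing bi-Lipschitz function, with uniform constants. So couplings exist locally, and two couplings that agree at one time coincide. Along a coupling, almost everywhere,

$$\frac d{dt}\frac12\|y-x\|^2=\langle\dot x,x-y\rangle+\sigma'\langle\dot y,y-x\rangle. \tag{7}$$

By (4) and Lemma 2.1(ii),

$$\langle\dot x,x-y\rangle\le h_x(y)=0,\qquad\langle\dot y,y-x\rangle\le h_y(x)\le0. \tag{8}$$

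Thus the gap does not increase, and the coupling extends to all $t\ge0$. Continuous dependence follows from uniqueness and the Arzelà–Ascoli theorem.

**Claim 2:** *If $x$ and $y$ are complete trajectories in $\mathcal R$, the gap is constant.*

Suppose that the gap is greater than $r_2$ at time $0$ and less than $r_1<r_2$ at time $\tau>0$. For $u\in\mathcal R$ and $r\le\delta$, put

$$Z_r(u):=\{s\ge0:y(s)\in H_u,\ \|y(s)-u\|<r\},\qquad D_r(u):=\limsup_{b\to\infty}\frac{\#(Z_r(u)\cap[0,b])}b.$$

By (6), between two times in $Z_r(u)$ the trajectory leaves the ball of radius $\delta$ about $u$. For $r<\delta$ these times are therefore separated by at least $(\delta-r)/M$, and $D_r(u)<\infty$. We make three observations.

First, following the couplings for time $t$ maps $Z_\delta(u)$ injectively into $Z_\delta(\varphi_tu)$. It shifts times by $O(t)$ and does not increase gaps. Hence $D_r(\varphi_tu)\ge D_r(u)$.

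Second, let $r<r'<\delta$. If $u'$ is close enough to $u$, sliding onto $H_u$ maps $Z_r(u')$, apart from at most one time, injectively into $Z_{r'}(u)$. Hence $D_{r'}(u)\ge D_r(u')$.

Third, $y$ returns near $y(0)$ with bounded gaps. Slide these returns onto $H_{x(0)}$. By continuous dependence, we get a subset of $Z_\delta(x(0))$ of lower density $\beta>0$ whose gaps exceed $r_2$ at time $0$ and are below $r_1$ at time $\tau$. The injection in the first observation then gives

$$D_r(x(\tau))\ge D_r(x(0))+\beta\qquad\forall r\in[r_1,r_2].$$

The trajectory $x$ returns arbitrarily near $x(0)$ after time $\tau$. The three observations therefore yield $D_{r'}(x(0))\ge D_r(x(0))+\beta$ whenever $r_1\le r<r'\le r_2$. Subdividing $[r_1,r_2]$ gives $D_{r_2}(x(0))=\infty$, a contradiction. This proves Claim 2.

Applying Claim 2 at earlier times, we see that couplings in $\mathcal R$ extend to increasing homeomorphisms of $\mathbb R$ with constant gap. Write $x\perp y$ if $x,y\in\mathcal R$, $\|x-y\|<\delta$ and $h_x(y)=0$. We record three consequences.

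(P1) *The maps $\varphi_t$ form a continuous flow on $\mathcal R$, so sliding is continuous on $\mathcal R$.* Indeed, two complete trajectories with $x(0)=y(0)$ have a coupling with zero gap. Forward uniqueness forces $\sigma(t)=t$. Thus each $\varphi_t$ is a continuous bijection of the compact set $\mathcal R$.

(P2) *The relation $\perp$ is symmetric, and along a coupling in $\mathcal R$ both velocities are almost everywhere orthogonal to $y-x$.* Indeed, (7) vanishes, so equality holds throughout (8). The equality $h_y(x)=0$ extends to all times by continuity.

(P3) *If $x\perp y$ and both points move continuously along their trajectories without exceeding their initial distance $\ell$, then they remain coupled, at distance $\ell$.* It suffices to show that $\|y(s)-x(t)\|>\ell$ near the graph of $\sigma$ but off it. For $s<\sigma(t)$ we have $h_{x(t)}(y(s))>0$, hence $h_{y(s)}(x(t))<0$. By (4), the distance decreases strictly as $s$ increases to $\sigma(t)$. The case $s>\sigma(t)$ follows by symmetry.

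For $x\in\mathcal R_0$, let $\Sigma_x:=\{y:y\perp x\}$, and let $F_x\subset H_x$ be its affine hull. Couplings define bijections $\Pi^x_t:\Sigma_x\to\Sigma_{x(t)}$, where $x(t)=\varphi_tx$.

**Claim 3:** *For $x\in\mathcal R_0$, the set $\Sigma_x$ is star-shaped about $x$, and $\Pi_t^x$ is an isometry.*

Let $y\perp x$, $\ell=\|y-x\|$ and $0<a<1$. Put $w(t)=(1-a)x(t)+a\Pi_t^xy$ and $w=w(0)$. Since $h_x(w)=h_y(w)=0$, both $h_w(x)$ and $h_w(y)$ are nonpositive. As $(1-a)h_w(x)+ah_w(y)=0$, both vanish.

Couple the trajectories of $x$ and $y$ to $\varphi_\tau w$. By Claim 1 the gaps stay at most $a\ell$ and $(1-a)\ell$. By (P3) and the equality case of the triangle inequality, $\varphi_\tau w$ runs along the curve $w(t)$, with a uniformly bi-Lipschitz change of time. The same argument applies from any starting time. Hence $w(t)$ is a reparametrized complete trajectory in $\Omega_{2\delta}$. It follows that $w\in\Sigma_x$ and $\Pi_t^xw=w(t)$.

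Now take $y_1,y_2\in\Sigma_x$, and put $\xi_i(t)=\Pi_t^xy_i-x(t)$ and $w_i(t)=x(t)+a\xi_i(t)$. Uniformly in $t$,

$$h_{w_1}(w_2)=\langle Aw_1-Ax(t),w_2-w_1\rangle=O(a^2).$$

For small $a$, sliding $w_2(t)$ onto $H_{w_1(t)}$ moves it by $O(a^2)$ and produces a coupling. Its gap is constant, so

$$a\|\xi_1(t)-\xi_2(t)\|=a\|\xi_1(0)-\xi_2(0)\|+O(a^2).$$

Dividing by $a$ and letting $a\to0$ proves Claim 3.

We extend $\Pi^x_t$ to an affine isometry $F_x\to F_{x(t)}$. It is Lipschitz in $t$, because it is so on an affine basis chosen in $\Sigma_x$. Interior points of $\Sigma_x$ are understood relative to $F_x$.

**Claim 4:** *For $x\in\mathcal R_0$, the set $\Sigma_x$ has interior points arbitrarily near $x$. If also $y\in\mathcal R_0$ and $x\perp y$, then $\dim F_x=\dim F_y$, and a point of $\Sigma_x\cap\Sigma_y$ is interior to both sets or to neither.*

Let $u,v\in\Sigma_x$ be within $O(a)$ of $x$, with $a$ small, and let $\alpha\in[0,1]$. Slide $v$ onto $H_u$, obtaining $v'$. By Claim 3, $(1-\alpha)u+\alpha v'\in\mathcal R$. Slide this point onto $H_x$. The result $J(u,v,\alpha)\in\Sigma_x$ is continuous in its arguments and equals $(1-\alpha)u+\alpha v+O(a^2)$.

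Choose an affine basis $x,x+\xi_1,\dots,x+\xi_n$ of $F_x$ in $\Sigma_x$. Starting at $x$, apply $J$ successively with the points $x+a\xi_i$. This gives a continuous map from the open simplex with vertices $0,\xi_1,\dots,\xi_n$ into $(\Sigma_x-x)/a$ that differs from the identity by $O(a)$. By Brouwer's theorem, its image contains a ball when $a$ is small.

If $u\in\Sigma_x\cap\Sigma_y$, sliding is a homeomorphism between neighbourhoods of $u$ in the two sets. Taking $u=y$ and $u=x$, invariance of domain gives $\dim F_x=\dim F_y$. It then gives the last assertion as well. This proves Claim 4.

Fix $x_0\in\Omega$ and an interior point $p$ of $\Sigma_{x_0}$ with $\|p-x_0\|<\delta/4$. Then $x_0\in\Sigma_p$, and $\Sigma_p$ contains an open ball $U$ of $F_p$, centered at $p$, of radius less than $\delta/4$. Write

$$\Pi_t=\Pi_t^p,\qquad F=F_p,\qquad F_t=\Pi_tF,\qquad n=\dim F.$$

The curve $\Pi_tx_0$ is the reparametrized trajectory of $x_0$. By Claim 3 and (P3), both $\Pi_t$ and its inverse preserve $\perp$.

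**Claim 5:** *If $u\perp u'$ for all $u,u'\in U$, then (b) holds and $\Omega$ is a torus as stated.*

Apply (P2) to the pairs of an affine basis in $U$. We find that, for almost every $t$,

$$\tfrac d{dt}\Pi_tu\ \text{ is orthogonal to } F_t\qquad\forall u\in F. \tag{9}$$

Let $u,u'\in\Sigma_{p(t)}$ be at distance less than $\delta$. By (9), (4) and continuity in time, $h_u(u')\ge0$ and $h_{u'}(u)\ge0$. Hence $u\perp u'$ by Lemma 2.1(ii).

In particular, let $y\in\Sigma_{p(t_0)}$ with $\|y-p(t_0)\|<\delta/2$. Then $\Sigma_y\supset\Pi_{t_0}U$, and so $F_y=F_{t_0}$. If $\sigma_0$ is the coupling of $\varphi_sy$ to $p(t)$ with $\sigma_0(t_0)=0$, we obtain

$$\Pi^y_{\sigma_0(t)}\Pi_{t_0}=\Pi_t\qquad\forall t\in\mathbb R, \tag{10}$$

because the two affine maps agree on $U$.

Let $\Theta$ be the group of increasing homeomorphisms $\theta$ of $\mathbb R$ for which there is an affine isometry $g$ of $F$ with $\Pi_{\theta(t)}=\Pi_tg$ for all $t$. Applying (10) twice and taking $\theta=\sigma_1^{-1}\sigma_0$ gives the following fact.

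(∗) If one point lies in $\Sigma_{p(t_i)}$ within distance less than $\delta/2$ of $p(t_i)$ for $i=0,1$, then $\theta(t_0)=t_1$ for some $\theta\in\Theta$.

By recurrence and sliding, $p(t_1)\in U$ for some $t_1>0$. So $\Theta$ is nontrivial. For $\theta\in\Theta$ we have $p(\theta(t))\in F_t\subset H_{p(t)}$. By (6) and continuity, either $\theta$ is the identity or $|\theta(t)-t|\ge\delta/M$ for all $t$. Thus $\Theta$ is infinite cyclic, generated by the element $\theta$ with least positive $\theta(0)$. Let $g$ be its isometry.

Assign the new time $j+s$ to the old time $\theta^j(s\theta(0))$, for $j\in\mathbb Z$ and $0\le s\le1$. Then $\Pi_{t+1}=\Pi_tg$, the family remains Lipschitz, and (9) is retained. The closure $W$ of $\{g^jx_0:j\in\mathbb Z\}$ is a compact subset of $\Omega\cap F$, so $g$ fixes its circumcenter. Take that point as the origin of orthonormal coordinates in $F$. Then $g$ is an orthogonal matrix $R$, and $\Pi_tv=\gamma(t)+Q(t)v$. With (9), this gives (b).

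Let $X$ be the quotient of $\mathbb R\times W$ by $(t+1,v)\sim(t,gv)$. The map $(t,v)\mapsto\Pi_tv$ induces a continuous surjection $X\to\Omega$. Every $g$-orbit is dense in $W$. Hence each class has a representative with $\|v-p\|<\delta/2$, and then $v\in\Sigma_p$. If two such representatives have the same image, (∗) shows that their times differ by an integer, so they are equivalent. Thus $X\to\Omega$ is a homeomorphism, and it takes the lines $t\mapsto(t,v)$ to trajectories.

Finally, $W$ is a quotient of the compact abelian Lie group $\overline{\{R^j:j\in\mathbb Z\}}$. So $X$ is a compact abelian Lie group with a dense one-parameter subgroup, hence a torus. This proves Claim 5.

**Claim 6:** *If the hypothesis of Claim 5 fails, then (a) holds and $\Omega$ is a torus as stated.*

There is $q\in U$ such that $h_q$ does not vanish identically on $F$. By Claim 4, $p$ is interior to both $\Sigma_p$ and $\Sigma_q$. Considering points near $p$, we get

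$$F\cap H_q\subset F_q,\qquad F_q\cap H_u\subset F_u\quad\forall u\in U.$$

By the first inclusion, the affine hull $V$ of $F\cup F_q$ has dimension $n+1$. If $u\in U\setminus H_q$, then $u\notin F_q$. The second inclusion shows that the $n$-dimensional space $F_u$ is spanned by $u$ and $F_q\cap H_u$. Hence $F_u\subset V$.

Choose $e$ parallel to $F$ with $\langle Aq,e\rangle>0$. The number $h_{q+\tau e}(q)$ changes sign at $\tau=0$. By the intermediate value theorem, every point of $\mathcal R$ near $q$ lies in some $\Sigma_{q+\tau e}$ with $\tau$ small, and hence in $V$. The map $(t,u)\mapsto\varphi_tu$ is injective near $(0,q)$ in $\mathbb R\times U$. By invariance of domain, $\mathcal R$ coincides with $V$ near $q$.

The same argument applies at $q(t)=\Pi_tq$. The resulting affine space is locally constant in $t$, so it is always $V$, and $F_t\subset V$. Extend $\Pi_t$ to the unique orientation-preserving affine isometry $g_t$ of $V$. For almost every $t$, the field $X_t=\dot g_t\circ g_t^{-1}$ is defined, and it is affine with skew-symmetric linear part.

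Fix $t_0$ and a small open ball $O$ of $V$ about $q(t_0)$. Let $A_V$ be the component of $A$ parallel to $V$. Trajectories in $O$ remain in $V$ and $O\subset C$, so (4) gives $\dot y=-A_Vy$ there. Hence, for almost every $t$ near $t_0$ and every $y\in F_t\cap O$, the vector $X_t(y)$ is a nonzero multiple of $A_Vy$.

The hyperplane $H_{q(t_0)}$ is transversal to $F_{t_0}$. So for $t$ near $t_0$ and $w$ in a smaller ball $O'$, the set $Y=F_t\cap H_w\cap O$ is a nonempty open part of an $(n-1)$-dimensional affine space. For $y\in Y$, symmetry of $\perp$ and skew-symmetry give

$$\langle X_t(w),w-y\rangle=\langle X_t(y),w-y\rangle=0.$$

If $w\notin F_t$, the vectors $w-y$ span the orthogonal complement of $A_Vw$ in $V-V$. By continuity, $X_t$ is parallel to $A_V$ throughout $O'$.

For two such times we thus have $X_{t'}=fX_t$ on an open set where $X_t\ne0$, with $f$ smooth. Skew-symmetry gives $\langle\nabla f,v\rangle\langle X_t,v\rangle=0$ for all $v\in V-V$, so $\nabla f=0$. The two affine fields are therefore proportional. Since $t_0$ is arbitrary, almost all $X_t$ are multiples of one field $X$, and $g_t=\exp(\vartheta(t)X)$ with $\vartheta$ continuous.

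The curve $g_tx_0$ is locally injective and has infinite length in both directions. So $\vartheta$ is a homeomorphism of $\mathbb R$, which is increasing after a choice of the sign of $X$. The isometries $\exp(sX)$ preserve $\Omega$ and therefore fix its circumcenter $z$. This gives (a). The set $\Omega-z$ is an orbit of the torus $\overline{\{e^{sS}:s\in\mathbb R\}}$, which proves Claim 6.

**Claim 7:** *The trajectory $\bar x$ is asymptotic to a reparametrized trajectory in $\Omega$.*

Fix a small $\varepsilon>0$. By sliding at a late time, we can couple $\bar x$ to the trajectory of some $x\in\Omega$ with gap at most $\varepsilon$. Put $v(t)=\bar x(\sigma(t))$. For large $t$, slide a point of $\Omega$ nearest to $v(t)$ onto $H_{x(t)}$. This gives $w_t\in\Omega\cap\Sigma_x$ with $v(t)-\Pi_t^xw_t\to0$.

Let $w$ be a cluster point of $w_t$. Since $\Pi^x_t$ is an isometry, $\liminf\|v(t)-\Pi_t^xw\|=0$. This distance never exceeds $2\varepsilon$, so sliding $\Pi_t^xw$ onto $H_{v(t)}$ couples the trajectory of $w$ to $\bar x$. The gap is $O(\|v(t)-\Pi_t^xw\|)$ and is nonincreasing, so it tends to zero. This completes the proof. ∎

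**Remark 3.3.** A $C^1$ mapping without zeros on an open convex set is pseudomonotone there if and only if

$$\langle Ax,h\rangle=0\ \Longrightarrow\ \langle A'(x)h,h\rangle\ge0 \tag{11}$$

at each point of the set [15]. So Theorem 3.2 applies to $\dot x=-Ax$ whenever (11) holds in a neighbourhood of a compact limit set without equilibria.

### 3.2. Mappings that are quasimonotone on the feasible set

**Theorem 3.4.** *Let Assumption 3.1 hold and let $A$ be quasimonotone on $C$.*

(i) *If a nonempty compact union $K$ of minimal sets contains no solution, then its circumcenter solves (1).*

(ii) *Let $\Omega$ be the limit set of a bounded trajectory, and suppose that it contains no solution. Then every point of $\Omega$ is an endpoint of a diameter of $\Omega$. If $m\le3$, then $\Omega$ is a periodic orbit. If $m=2$, it bounds a convex body of constant width.*

*Proof.* Let $y\in C$, and let $x\in K$ be farthest from $y$. The point $x=x(0)$ lies on a complete trajectory in $K$. If $h_x(y)<0$, then by (4) slightly earlier points are farther from $y$. Hence $h_x(y)\ge0$.

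By (6), $u=x(-\tau)$ satisfies $h_x(u)>0$ for small $\tau>0$. Apply quasimonotonicity to $x$ and $y+\varepsilon(u-y)$, and let $\varepsilon\to0$. This gives $h_y(x)\le0$. Along any trajectory we therefore have, almost everywhere,

$$\frac d{ds}\frac12\rho_K(y(s))^2=\langle\dot y,y-x\rangle\le0.$$

The unique minimizer of $\rho_K$ is thus a rest point, which proves (i).

For $K=\Omega$, minimality shows that $\rho_\Omega$ is constant on $\Omega$, and hence equal to the diameter. Endpoints of diameters are extreme points of $D=\operatorname{conv}\Omega$. So $\Omega$ embeds in a sphere of dimension at most $m-1$. If $m\le3$, the torus $\Omega$ must be a circle.

If $m=2$, it follows that $\Omega=\partial D$. The convex function $\rho_\Omega$ equals the diameter on $\partial D$ and is smaller inside, so it is larger outside. Thus no point can be added to $D$ without increasing its diameter. Such bodies have constant width [16]. ∎

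### 3.3. Algorithms

Write (2) as $x^{k+1}=G_{\lambda_k}x^k$, so that $G_0=\frac12(I+T)$. A *run* is a finite or infinite sequence $v^{i+1}=G_{\lambda_i}v^i$. We view it as the step function equal to $v^i$ on $[t_i,t_{i+1})$, where $t_{i+1}=t_i+\lambda_i$. The next lemma is a version of the standard ODE method [17].

**Lemma 3.5.** *Let Assumption 3.1 hold and let $B$ be a closed ball.*

(i) *For every $\varepsilon>0$ there is $\eta>0$ such that $d(G_\lambda v,C)\le\max\{d(v,C)-\eta,\varepsilon\}$ for all $v\in B$ and all sufficiently small $\lambda$.*

(ii) *Consider a sequence of runs in $B$, each with a chosen time origin, whose steps and distances to $C$ tend uniformly to zero. A subsequence converges locally uniformly to a trajectory of (3).*

*Proof.* For $u\in C$ we have $\|G_0v-u\|^2\le\|v-u\|^2-\|G_0v-v\|^2$. Thus $G_0$ strictly decreases the distance to $C$ outside $C$. Since $G_\lambda=G_0+O(\lambda)$ on $B$, compactness gives (i).

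For $u\in C$, we also have

$$\|v^{i+1}-u\|\le\|v^i-u\|+O(\lambda_i),$$

$$\|v^{i+1}-u\|^2\le\|v^i-u\|^2+2\lambda_ih_{v^i}(u)+O(\lambda_i^2).$$

The first inequality, with $u=P_Cv^i$, yields $\|v^l-v^i\|\le2d(v^i,C)+O(t_l-t_i)$ for $l\ge i$. So a subsequence converges locally uniformly to a Lipschitz curve $x$ in $C$. Summing the second inequality gives

$$\|x(t)-u\|^2-\|x(s)-u\|^2\le2\int_s^th_{x(\tau)}(u)\,d\tau\qquad(s<t).$$

Differentiating gives (4). ∎

**Theorem 3.6.** *Let Assumption 3.1 hold. Let $\{x^k\}$ be a bounded sequence generated by (2), with $0<\lambda_k\to0$ and $\sum\lambda_k=\infty$. Its cluster set $\Lambda$ lies in $C$, and:*

(i) *if $\Lambda$ contains no solution and $A$ is quasimonotone near $\Lambda$, then $\Lambda$ is a union of tori as in Theorem 3.2;*

(ii) *if $A$ is quasimonotone on $\mathbb R^m$, then the circumcenter of $\Lambda$ solves (1).*

*Proof.* By Lemma 3.5, $\Lambda\subset C$, $x^{k+1}-x^k\to0$, and each point of $\Lambda$ lies on a complete trajectory in $\Lambda$. Lemma 2.1(iv) and Theorem 3.2 give (i).

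For (ii), let $c$ be the circumcenter, put $\varrho=\rho_\Lambda(c)$, and suppose that $c$ is not a solution. Take $\alpha>0$ with $\alpha L<1$. Let $w$ be the fixed point of the contraction $u\mapsto P_C(c-\alpha Au)$. Then $r:=\|c-w\|>0$. For $x\in\Lambda$, the projection inequality gives

$$2\alpha h_w(x)\ge2\langle c-w,x-w\rangle\ge r^2+\|x-w\|^2-\varrho^2.$$

Call $k$ *far* if $\|x^k-w\|^2\ge\varrho^2-r^2/2$. By compactness, there is a neighbourhood $D$ of $w$ in $C$ such that $h_u(y^{k+1})>0$ for all $u\in D$ and all large far $k$. Quasimonotonicity then gives $h_{y^{k+1}}(u)\le0$. Direct expansion shows that

$$\|z^{k+1}-u\|^2=\|x^k-u\|^2+2\lambda_kh_{y^{k+1}}(u)+\lambda_k^2\big(\|Ay^{k+1}-Ax^k\|^2-\|Ax^k\|^2\big).$$

The last term is nonpositive once $\lambda_kL\le1$. Hence $\|x^{k+1}-u\|\le\|x^k-u\|$ for all $u\in D$ and all large far $k$.

Suppose that infinitely many indices are not far. Taking $u=w$ and using $x^{k+1}-x^k\to0$, we get $\rho_\Lambda(w)^2\le\varrho^2-r^2/2$, which is impossible. So $\|x^k-u\|$ converges for every $u\in D$. Since $D$ affinely spans $C$, the set $\Lambda$ is a single point. Its trajectory is constant, so $c$ is a solution, a contradiction. ∎

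The circumcenter of $\Lambda$ is not available after finitely many steps. The following method uses circumcenters of finite sets.

**Algorithm 1.**

**Step 0.** Choose $u^1\in\mathbb R^m$ and set $j=1$.

**Step 1.** Put $v^0=u^j$ and compute $v^{i+1}=G_{1/j}v^i$ for $0\le i<2j^2+j$. Let $c^j$ be the circumcenter of $\{v^i:j^2\le i\le2j^2\}$.

**Step 2.** Among $v^0,\dots,v^{2j^2}$ and $c^j$, let $u^{j+1}$ be a point minimizing

$$e_j(u):=\max_{1\le i\le j}\|G_{1/j}^{\,i}u-u\|.$$

**Step 3.** Increase $j$ by one and return to Step 1.

Only the candidate $c^j$ requires further evaluations in Step 2. Neither $L$ nor $P_C$ is used.

**Theorem 3.7.** *Let Assumption 3.1 hold and let $A$ be quasimonotone on $C$. If the points computed by Algorithm 1 form a bounded set, then every cluster point of $\{u^j\}$ solves (1).*

*Proof.* By Lemma 3.5 and uniqueness of trajectories, if candidates $w^j$ converge to $w\in C$ along a subsequence, then along that subsequence

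$$e_j(w^j)\to\max_{0\le t\le1}\|\varphi_tw-w\|. \tag{12}$$

We first show that $e_j(u^{j+1})\to0$. Otherwise, pass to a subsequence on which it is bounded away from zero. We may assume that $\{v^i:j\le i\le2j^2\}$ and $\{v^i:j^2\le i\le2j^2\}$ have Hausdorff limits $K$ and $K'$. By Lemma 3.5(i), $K\subset C$. By (12), $K$ contains no solution.

Each point of $K'$ lies on a limit trajectory whose backward half is in $K$. By Lemma 2.1(iv), this trajectory lies in a minimal set. The indices from $j^2$ to $2j^2$ cover a time interval of length $j$, so at least one half of the trajectory lies in $K'$. That half is dense in the minimal set. Thus $K'$ is a union of minimal sets. By Theorem 3.4(i), $c^j$ converges to a solution. Then $e_j(c^j)\to0$ by (12), a contradiction.

Now let $u$ be a cluster point of $\{u^{j+1}\}$. The term $i=1$ in $e_j$ gives $G_0u=u$, so $u\in C$. By (12), $u$ is a rest point, hence a solution. ∎

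**Remark 3.8.** Boundedness is automatic in Theorems 3.6 and 3.7 when $T$ has bounded range. Indeed, for small $\lambda$, the map $G_\lambda$ then preserves every sufficiently large ball about the origin. If $C$ lies in a known closed ball $B$, one may replace $T$ by $P_BT$, which has the same fixed points.

## 4. Examples

Every motion of type (a) occurs, with $Ax=-S(x-z)$. We now construct motions of type (b). In both examples $C$ is a large ball, and the orientation of the curves may be reversed at the outset.

**Example 1.** Let $\gamma$ and $Q$ be smooth data as in (b), with $\gamma$ a regular simple closed curve. We show that for small $w$, the curve $\gamma+Qw$ is a reparametrized trajectory of a smooth mapping that is quasimonotone near its closure.

Use arc length $s$ on $\gamma$. Complete $(\gamma',Q)$ locally to an orthogonal matrix $P(s)$ such that $B=P^\top P'$ has zero diagonal blocks for the splitting $\mathbb R\oplus\mathbb R^n\oplus\mathbb R^{m-1-n}$. Write the points of a thin tube as $x=\gamma(s)+P(s)\zeta$, with $\zeta=(0,\xi,\eta)$ and $\|\zeta\|\le\varepsilon$. Define

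$$Ax=P(b+f),\qquad b=e_1+B\zeta,\qquad f=(0,\kappa\|\eta\|^2\xi,\eta),$$

where $1\le\kappa\le1/\varepsilon$. Different choices of $P$ differ by constant block-orthogonal matrices, so $A$ is well defined. For $\eta=0$ it is tangent to the curves $\gamma+Q\xi$.

For a vector $h=P(\alpha b+\hat\zeta)$ with $\hat\zeta=(0,\hat\xi,\hat\eta)$, skew-symmetry of $B$ gives

$$\langle A'(x)h,h\rangle=\big\langle\alpha(Bf+B'\zeta)+f'\hat\zeta,\ \alpha b+\hat\zeta\big\rangle.$$

Put $X=\|\hat\eta\|$, $Y=\|\eta\|\|\hat\xi\|$ and $Z=\varepsilon X+Y$. Each of the numbers

$$\langle B\zeta+f,\hat\zeta\rangle,\qquad\langle Bf+B'\zeta,\hat\zeta\rangle,\qquad\langle f'\hat\zeta,b\rangle$$

is $O(Z)$, uniformly in $\kappa$. So $\langle Ax,h\rangle=0$ implies $\alpha=O(Z)$. Also $\langle f'\hat\zeta,\hat\zeta\rangle\ge X^2+\kappa Y^2-2XY$. Therefore

$$\langle A'(x)h,h\rangle\ge\tfrac12X^2+(\kappa-2)Y^2-O(Z^2)\ge0,$$

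if $\kappa$ is chosen large and then $\varepsilon$ small. This is (11). A cutoff extends $A$ from a thinner tube to a Lipschitz mapping on $\mathbb R^m$.

**Example 2.** Let $\gamma$ be a smooth regular simple closed curve. Suppose that the normal hyperplane at each $\gamma(t)$ meets the curve at exactly one other point $\gamma(t^*)$, and is normal there too. These are the 2-transnormal curves of Robertson [18]. They include every smooth plane curve of constant width.

On the normal disc at $\gamma(t)$ in a thin tube, define

$$Ax=\chi(x)\gamma'(t),$$

where $\chi\ge0$ is smooth, supported in the tube, and equal to $1$ near $\gamma$. Put $A=0$ elsewhere. We claim that $A$ is quasimonotone on all of $\mathbb R^m$.

Let $x$ be in the disc at $\gamma(t)$, let $y=\gamma(s)+\xi$ be in the disc at $\gamma(s)$, and let $\Delta$ be the distance from $s$ to $\{t,t^*\}$ on the parameter circle. By transversality and compactness,

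$$|\langle\gamma'(t),\gamma(s)-\gamma(t)\rangle|\ge c_1\Delta,\qquad|\langle\gamma'(t),\xi\rangle|\le c_2\|\xi\|\Delta,$$

with $c_1,c_2>0$. In a thin tube, $\langle\gamma'(t),y-x\rangle$ is therefore positive exactly when $s$ lies in the arc $(t,t^*)$. The map $t\mapsto t^*$ is a continuous involution of the circle without fixed points. Hence $s\in(t,t^*)$ implies $t\in(s^*,s)$, which proves the claim.

The curve $\gamma$ is a periodic orbit. Thus every smooth plane curve of constant width occurs in Theorem 3.4. If such a curve is not a circle, there is no Minty solution, since the distance from one would be monotone and periodic along the curve.

In this planar example, with $T=P_C$, the signed distance to $\gamma$ changes by $O(\lambda_k^2)$ in a step of (2). If $x^0$ lies on $\gamma$ and $\sum\lambda_k^2$ is small, the iterates stay where $A\ne0$. Then no cluster point is a solution and the $o(\lambda_k)$ condition fails, while Theorems 3.6 and 3.7 apply.

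Tori that are not of type (a) also occur for globally quasimonotone mappings. In $\mathbb C^2=\mathbb R^4$, take $\gamma(t)=(ae^{it},be^{3it})$ with $a^2=7/8$ and $b^2=1/8$. Then

$$\langle\gamma'(t),\gamma(t+\tau)-\gamma(t)\rangle=\sin\tau\,\big(2-\tfrac32\sin^2\tau\big),$$

so the construction applies with $t^*=t+\pi$. Put

$$n_1=(-be^{it},ae^{3it}),\qquad n_2=\tfrac1{\sqrt2}(-3bie^{it},aie^{3it}),\qquad\omega=\tfrac3{\sqrt2}.$$

The derivative of the normal field $\xi=\cos(\omega t)n_1-\sin(\omega t)n_2$ is parallel to $\gamma'$. Hence $\gamma+\varepsilon\xi$ is an orbit for small $\varepsilon$, and it is dense in a two-dimensional torus because $\omega$ is irrational. Two-dimensional tori of type (a) in $\mathbb R^4$ are products of round circles in orthogonal planes. Such products cannot converge to the nonplanar curve $\gamma$, so for small $\varepsilon$ this torus is not of type (a).

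## 5. Conclusion

For a Lipschitz mapping in Euclidean space, local quasimonotonicity forces every bounded trajectory that has no solution in its limit set to approach a quasi-periodic motion of one of two types, after a change of time. Under quasimonotonicity on the feasible set, the circumcenter of that motion is a solution. This allows bounded runs of the iteration in [1] to be used without the $o(\lambda_k)$ condition and without a Minty solution. We do not describe limit sets that contain a solution, and Theorem 3.7 gives neither a rate nor convergence of the whole sequence.
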